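# Auction Dynamics with Temperature: Which Noise Finds Minimal Partitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Auction dynamics, the volume constrained MBO scheme of Jacobs, Merkurjev and Esedoḡlu, escapes local minima by adding Gaussian noise to the coefficients of an assignment problem. We study the limits of this device on finite instances with positive semi-definite weights, allowing labelled points and solving each assignment problem exactly.

For exact volumes and independent noise with a fixed atomless law, we characterize the laws whose stationary distributions concentrate on global minimizers, on every instance, as the amplitude vanishes. The logarithm of the right tail must be regularly varying of index one, and the left tail must be no heavier on the logarithmic scale. Gumbel noise qualifies and Gaussian noise does not. With inequality volume constraints no law succeeds on every instance, unless the scheme is modified. Perturbing the unused capacity as well is enough.

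Finally, for every $K$ we construct weighted graphs of bounded degree with the following property. With high probability, the Gaussian scheme, started at random, stays a factor $K$ above the minimum cut for exponentially many steps under any adaptive temperature schedule. Gumbel noise comes within any fixed factor greater than one in a bounded number of steps.

## 1 Introduction

The MBO scheme [13] moves a partition by smoothing its phases and then giving each point to the phase it prefers. Esedoḡlu and Otto [4] interpreted this step as the minimization of a linearized heat content. Jacobs, Merkurjev and Esedoḡlu [9] observed that volume constraints turn the step into an assignment problem, which they solve by an auction. Their method, auction dynamics, decreases a nonconvex energy and can stop at a poor partition.

Their remedy is temperature [9, Section 3.4]. Without constraints, each point could choose its phase independently with Boltzmann weights. The constraints rule this out, so they add independent Gaussian variables to the coefficients before each auction. With this modification they found the Weaire–Phelan structure and improved most of their classification results. They did not claim convergence to a global minimizer.

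We ask whether such a guarantee is possible. Say that a noise law *anneals* an instance if the stationary distribution concentrates on the global minimizers as the amplitude of the noise tends to zero. This property underlies simulated annealing.

The answer depends on the tails of the noise. For exponential tails, linear programming duality shows that the logarithmic cost of an assignment is proportional to its optimality gap. For Gaussian tails, many small deviations cost much less than one large deviation of the same total size. The scheme can then climb a gentle slope and become trapped behind a steep one.

Section 2 reviews related work. Section 3 characterizes the laws that anneal and treats inequality constraints. Section 4 gives an example with the heat kernel, and Section 5 proves the lower bound on running time.

### Contributions

- For exact volumes, we give a necessary and sufficient condition for an atomless noise law to anneal every instance (Theorem 3.1). No regularity of the tails is assumed.
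- For volume bounds, we give two instances whose runs, from a common start and under the same perturbations, are never optimal at the same time (Theorem 3.5). Adding perturbed vacancies restores annealing (Proposition 3.6).
- We show that Gaussian noise can fail without labels, for the heat kernel on a coarse periodic grid with unequal surface tensions (Proposition 4.1).
- We prove that, in the worst case and from a random start, no adaptive schedule gives the Gaussian scheme a constant approximation ratio in subexponential time (Theorem 5.1). This holds even if one keeps the best partition seen, as is done in [9].

## 2 Previous Work

Without volume constraints, parallel updating with Boltzmann weights is reversible, as shown by Peretto [14]. A positive semi-definite interaction makes its low temperature states the ground states; see Fukushima-Kimura et al. [6]. The general theory of annealing is due to Hajek [7] and others. We use the tree method of Freidlin and Wentzell [5].

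It is known that non-Boltzmann noise can change the long run state. Landauer [11] showed that uneven heating can reverse the relative stability of two wells, and our examples use versions of this mechanism. In evolutionary games, Blume [2] studied how equilibrium selection depends on the noise. Dokumacı and Sandholm [3] showed that the cost of a Gaussian mistake depends on all the better alternatives. Our first test instance exploits this.

Yellott [15] characterized the Gumbel law by the requirement that a single perturbed choice have exactly Boltzmann probabilities. Assignment problems with Gumbel perturbations are used as approximate samplers by Mena et al. [12] and by Kool, Maddison and Mnih [10]. The reduced cost argument in Proposition 3.3 comes from inverse optimization; see Ahuja and Orlin [1].

We know of no earlier necessary and sufficient tail condition for this scheme, and of no earlier versions of Theorems 3.5 and 5.1.

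## 3 Auction Dynamics with Temperature

An *instance* consists of the following data.

- A set of $n$ points, with a symmetric positive semi-definite (PSD) matrix $W$ of nonnegative weights.
- $N$ phases with symmetric surface tensions $c_{ij}>0$ for $i\ne j$, and $c_{ii}=0$. The tensions satisfy the triangle inequality and are conditionally negative semi-definite (CNSD).
- A possibly empty set of labelled points, whose phases are fixed.
- Integer bounds $B_i\le|\Sigma_i|\le U_i$ on the sizes of the phases.

The volumes are *exact* if $B_i=U_i=V_i$ for all $i$. We write a partition as a map $\sigma$ from points to phases, and assume that the set $\Omega$ of feasible partitions is nonempty. The energy

$$E(\sigma)=\tfrac12\sum_{x,y}W(x,y)\,c_{\sigma(x)\sigma(y)}\tag{1}$$

includes both the discretized heat content and the graph cut of [9].

Put $a^\sigma_i(x)=-\sum_yW(x,y)c_{i\sigma(y)}$. One step of amplitude $\tau$ replaces $\sigma$ by

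$$\sigma'\in\arg\max_{\rho\in\Omega}\sum_x\Big(a^\sigma_{\rho(x)}(x)+\tau\,\xi_{\rho(x)}(x)\Big).\tag{2}$$

The $\xi_i(x)$ are fresh independent copies of an atomless random variable $\xi$. In [9], $\xi$ is standard normal and the temperature is $\tau^2$. We assume throughout that (2) is solved exactly.

For $\tau>0$ the maximizer is almost surely unique, so (2) defines a Markov chain $P_\tau$. The law of $\xi$ *anneals* the instance if the mass of the minimizers of $E$ tends to one as $\tau\to0$, uniformly over the stationary distributions of $P_\tau$.

Let $\zeta$ be the difference of two independent copies of $\xi$, and set

$$\Lambda_\pm(t)=-\log\mathbb P(\pm\xi>t),\qquad G(t)=\mathbb P(\zeta>t),\qquad \Lambda=-\log G .$$

Call such a function $\beta$ *nearly linear* if it is finite and $\beta(st)/\beta(t)\to s$ as $t\to\infty$, for every $s>0$. This is regular variation of index one.

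**Theorem 3.1.** *Let $\xi$ be atomless.*

*(a) Its law anneals every two-phase instance with exact volumes if and only if $\Lambda$ is nearly linear.*

*(b) Its law anneals every instance with exact volumes if and only if*

$$\Lambda_+\text{ is nearly linear}\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\Lambda_-(t)}{\Lambda_+(t)}\ge1.\tag{3}$$

The Gumbel law $\mathbb P(\xi\le t)=\exp(-e^{-t})$ satisfies (3), as do the exponential, Laplace and logistic laws. The Gaussian, uniform and Student laws fail already for two phases. The reflected Gumbel law satisfies the condition in (a) but not the one in (b).

### 3.1 The cost of a transition

We first prove sufficiency. Let $S(\sigma,\rho)=\sum_xa^\sigma_{\rho(x)}(x)$. This function is symmetric, and $S(\sigma,\sigma)=-2E(\sigma)$. Since $W$ is PSD and $c$ is CNSD, we have $S(\sigma,\sigma)+S(\rho,\rho)\ge2S(\sigma,\rho)$. Hence $M(\sigma)=\max_{\rho\in\Omega}S(\sigma,\rho)$ satisfies

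$$-2E(\sigma)\le M(\sigma)\le-E(\sigma)-\min E.$$

The maximizers of $M$ are therefore exactly the minimizers of $E$. The optimality gap $g(\sigma,\rho)=M(\sigma)-S(\sigma,\rho)$ satisfies

$$g(\sigma,\rho)-g(\rho,\sigma)=M(\sigma)-M(\rho).\tag{4}$$

**Lemma 3.2.** *Let $\beta$ be nearly linear. Let $X_1,\dots,X_m$ be independent and nonnegative, with $\mathbb P(X_j>t)\le e^{-(1-o(1))\beta(t)}$. Then $\mathbb P(\sum_jX_j\ge t)\le e^{-(1-o(1))\beta(t)}$.*

*Proof.* Fix an integer $q>m$. If the sum is at least $t$, there are integers $0\le l_j\le q$ with $\sum_jl_j\ge q-m$ such that $X_j>l_jt/q$ whenever $l_j>0$. Each of these finitely many events has probability at most $\exp(-(1-m/q-o(1))\beta(t))$. Now let $q\to\infty$. □

Fix $b$ with $\mathbb P(|\xi|\le b)\ge\frac12$. Restricting one of the two terms of $\zeta$ to $[-b,b]$ gives

$$\Lambda(t)\le\Lambda_\pm(t+b)+\log2.\tag{5}$$

Under (3), Lemma 3.2 and (5) imply $\Lambda\sim\Lambda_+$. In particular, $\Lambda$ is nearly linear.

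For later use, the next statement allows each point to have its own set of permitted phases. Labels are a special case.

**Proposition 3.3.** *Suppose the volumes are exact. Assume either (3), or that $N=2$ and $\Lambda$ is nearly linear. Then for all $\sigma,\rho\in\Omega$, as $\tau\to0$,*

$$\log P_\tau(\sigma,\rho)=-\big(g(\sigma,\rho)+o(1)\big)\Lambda(1/\tau).$$

*Proof.* Put $t=1/\tau$ and $X_x=\max_{i,j}(\xi_i(x)-\xi_j(x))$. These variables are independent, and $\mathbb P(X_x>s)\le N^2G(s)$. If $\rho$ wins the auction, it beats an unperturbed maximizer, so $\sum_xX_x\ge g(\sigma,\rho)t$. Lemma 3.2 gives the upper bound.

For the lower bound, linear programming duality gives prices $p_i$ with

$$M(\sigma)=\sum_ip_iV_i+\sum_x\max_i\big(a_i^\sigma(x)-p_i\big),$$

where each maximum is over permitted phases. Define the reduced costs

$$r_x=\max_i\big(a_i^\sigma(x)-p_i\big)-\big(a^\sigma_{\rho(x)}(x)-p_{\rho(x)}\big)\ge0.$$

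Since $\rho$ has volumes $V_i$, we have $\sum_xr_x=g(\sigma,\rho)$.

Suppose that $\xi_{\rho(x)}(x)-\xi_j(x)>r_xt$ for every $x$ and every $j\ne\rho(x)$. At the prices $p$, each point then strictly prefers its phase in $\rho$, so $\rho$ wins.

These conditions are independent for different $x$. If $r_x=0$, the condition at $x$ has probability $1/N$. Otherwise its probability is $e^{-\Lambda(r_xt)}$ when $N=2$, and at least $2^{-N}e^{-\Lambda_+(r_xt+b)}$ in general. Multiplying over $x$ gives the lower bound. □

**Lemma 3.4.** *Suppose that chains on $\Omega$ satisfy $\log P_\tau(\sigma,\rho)=-(g(\sigma,\rho)+o(1))\beta_\tau$, where $\beta_\tau\to\infty$. Then their stationary distributions satisfy*

$$\log\pi_\tau(\sigma)=-\big(\max M-M(\sigma)+o(1)\big)\beta_\tau .$$

*Proof.* For small $\tau$ all transitions have positive probability. By the Markov chain tree theorem [5, Chapter 6], $\pi_\tau(\sigma)$ is proportional to the sum, over spanning trees directed towards $\sigma$, of the product of their transition probabilities.

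Reversing the path from $\rho$ to $\sigma$ is a bijection from trees rooted at $\sigma$ to trees rooted at $\rho$. By (4), it changes the sum of $g$ over the tree by $M(\sigma)-M(\rho)$. Thus

$$\pi_\tau(\rho)/\pi_\tau(\sigma)=\exp\big((M(\rho)-M(\sigma)+o(1))\beta_\tau\big),$$

and normalizing gives the claim. □

Proposition 3.3 and Lemma 3.4 prove sufficiency in both parts of Theorem 3.1.

### 3.2 Instances that test the tails

For two phases we write $\sigma(x)=\pm1$ and take the tension to be one. Define the *field*

$$h(x)=a^\sigma_+(x)-a^\sigma_-(x)=\sum_yW(x,y)\sigma(y).$$

Step (2) chooses the feasible set $\Sigma_+$ with the largest total *value* $h(x)+\tau\zeta_x$, where $\zeta_x=\xi_+(x)-\xi_-(x)$. Moving a set $J$ from $-$ to $+$ changes the energy by

$$-\sum_{x\in J}h(x)-\sum_{x,y\in J}W(x,y).\tag{6}$$

We give a point a real *bias* $\theta$ by joining it, with weight $|\theta|$, to a labelled point having the sign of $\theta$. This adds $\theta$ to its field.

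In each two-phase example, the unlabelled block of $W$ becomes positive definite after isolated points are deleted and identical points are merged. By a Schur complement, large diagonal entries at the labelled points then make all of $W$ PSD. These entries affect neither (1) nor (2).

A *token instance* is one in which exactly one unlabelled point, the token, must lie in phase $+$. When the token is at $x$, the fields are $h(y)=2W(x,y)+f_y$, where the biases let us choose $f$ freely. By (6), the energy is a constant minus $e_x=W(x,x)+f_x$. The token moves to the point $y$ that maximizes $\tau\zeta_y-\gamma(x,y)$, where

$$\gamma(x,y)=d(x,y)+e_x-e_y,\qquad d(x,y)=W(x,x)+W(y,y)-2W(x,y).$$

*Proof of necessity in Theorem 3.1.* Assume that the law anneals every two-phase instance with exact volumes. Put $t=1/\tau$ and $H(t)=\mathbb P(\zeta-\zeta'>t)$, where $\zeta'$ is an independent copy of $\zeta$. By symmetry,

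$$H(t)\ge\tfrac12G(t),\qquad H(s+t)\ge G(s)G(t).\tag{7}$$

We repeatedly use that the stationary flow out of a set equals the flow into it. Fix $0<\varepsilon<\frac15$.

**Step 1: one point against many identical points.** Take a token instance on $\{0,\dots,L\}$. For $i,j\ge1$, let

$$W(0,0)=W(i,j)=\tfrac12,\qquad W(0,i)=0,\qquad f_0=\varepsilon,\qquad f_i=0.$$

The minimizer has the token at $0$. Also $\gamma(0,i)=1+\varepsilon$, $\gamma(i,0)=1-\varepsilon$ and $\gamma(i,j)=0$.

If $\zeta$ were bounded, the token could not leave $\{1,\dots,L\}$ for small $\tau$, and annealing would fail. So $G$ and $H$ are positive.

The token leaves $0$ with probability at least $H((1+\varepsilon)t)$. A return requires either $\zeta_0>(1-2\varepsilon)t$, or $\zeta_i<-\varepsilon t$ for all $i\ge1$. Annealing therefore implies

$$H((1+\varepsilon)t)=o\Big(G((1-2\varepsilon)t)+G(\varepsilon t)^L\Big).\tag{8}$$

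**Step 2: one jump against two.** Let $u,v>0$, and let $w\ne u+v$ be close to $u+v$. Take a token instance on $\{0,1,2\}$ with

$$d(0,1)=\tfrac{u+w}2,\quad d(0,2)=\tfrac v2,\quad d(1,2)=u+2v,\qquad e_0=0,\quad e_1=\tfrac{w-u}2,\quad e_2=\tfrac v2 .$$

The numbers $d$ are the squared sides of a nondegenerate triangle $z_0z_1z_2$. Indeed, at $w=u+v$ this amounts to $v<\sqrt{v(2u+v)}$. They are realized by $W(x,y)=\langle z_x,z_y\rangle+R$, which is positive definite with positive entries for large $R$. We have

$$\gamma(1,0)=w,\quad\gamma(0,1)=u,\quad\gamma(2,0)=v,\quad\gamma(0,2)=0,\quad \gamma(1,2),\gamma(2,1)>w>v.$$

Write $H_s=H(st)$. For $x\ne y$, the transition probability $P_{xy}$ is at most $H_{\gamma(x,y)}$.

The two events that $y$ beats each of its competitors are positively correlated. They are independent given $\zeta_y$, and both conditional probabilities increase with $\zeta_y$. Hence

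$$P_{10}\ge\tfrac12H_w,\qquad P_{20}\ge\tfrac12H_v,\qquad P_{02}\ge\tfrac14,\qquad P_{01}\ge H_u^2.$$

If $w>u+v$, the minimizer is $1$. Balancing the flows at $1$ and at $0$ gives

$$\tfrac12\pi_1H_w\le\pi_0H_u+\pi_2H_w,\qquad\tfrac14\pi_0\le H_w+\pi_2H_v .$$

Since $\pi_1\to1$, $\pi_2\to0$ and $H_u\to0$, it follows that

$$H_w=o(H_uH_v)\qquad(w>u+v).\tag{9}$$

If $w<u+v$, the minimizer is $2$. Now $\pi_0\ge\frac12\pi_2H_v$ and $2\pi_1H_w\ge\pi_0H_u^2$, so

$$H_u^2H_v=o(H_w)\qquad(w<u+v).\tag{10}$$

By monotonicity, (9) and (10) also hold when $w$ is not close to $u+v$.

**Step 3: additivity.** By (10), $H(3t/2)\ge H(t)^3$ for large $t$. Iterating this and using (7), we obtain $G(\varepsilon t)^L=O(H((1+\varepsilon)t))$ once $L$ is large enough. The last term of (8) can then be dropped. As $\varepsilon$ is arbitrary,

$$H(st)=o(G(s't))\qquad(0<s'<s).\tag{11}$$

Let $0<w'<u+v<w$. Choose $u'>u$ and $v'>v$ with $u'+v'<w$. By (7), (9) and (11), for large $t$,

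$$G(wt)\le2H_w\le H_{u'}H_{v'}\le G(ut)G(vt)\le H_{u+v}\le G(w't).$$

Thus $\Lambda(w't)\le\Lambda(ut)+\Lambda(vt)\le\Lambda(wt)$ for large $t$. By induction on the integer $k$,

$$\Lambda(s't)\le k\Lambda(ut)\le\Lambda(st)\qquad\text{for large }t,\text{ whenever }s'<ku<s.$$

For $0<u<\min(1,s)$, the ratio $\Lambda(st)/\Lambda(t)$ therefore eventually lies between $\frac{s-u}{1+u}$ and $\frac{s+u}{1-u}$. Letting $u\to0$ shows that $\Lambda$ is nearly linear. This proves (a).

**Step 4: separating the two tails.** Now assume that the law anneals every instance with exact volumes. Take phases $0,\dots,L$, where $L>2/\varepsilon$. Let $c_{0i}=1$, and let $c_{ij}=\varepsilon$ for distinct $i,j\ge1$. This is a tree metric, hence CNSD.

The unlabelled points are a point $x$ and $L$ isolated points, and each phase must contain exactly one of them. There is one labelled point $z$, in phase $0$. Let $W(x,x)=W(z,z)=1$ and $W(x,z)=\varepsilon$. The minimizers are the partitions with $x$ in phase $0$.

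Suppose $x$ is in phase $0$. It leaves if all noise at the isolated points lies in $[-b,b]$ and $\xi_1(x)-\xi_0(x)>(1+\varepsilon)t+4b$. For large $t$, this has probability at least a constant times $G((1+2\varepsilon)t)$.

Suppose instead that $x$ returns to phase $0$ from another phase. Let $y_j$ be the new occupant of phase $j\ge1$. Exchanging $x$ and $y_j$ cannot improve the assignment, so

$$\xi_0(x)+\xi_j(y_j)-\xi_j(x)-\xi_0(y_j)\ge(1-2\varepsilon)t\qquad(1\le j\le L).$$

Either $\xi_0(x)\ge(1-5\varepsilon)t$, or $L$ distinct noise variables exceed $\varepsilon t$ in modulus. By (5) and Step 3, the second alternative has probability

$$O\big(G(\varepsilon t-b)^L\big)=o\big(G((1+2\varepsilon)t)\big).$$

Annealing now forces $\Lambda_+((1-5\varepsilon)t)\le\Lambda((1+2\varepsilon)t)$ for large $t$. Hence $\limsup\Lambda_+/\Lambda\le1$. By (5), also $\liminf\Lambda_\pm/\Lambda\ge1$. Together these give (3). □

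### 3.3 Upper and lower volume bounds

The proof of Proposition 3.3 used that all feasible partitions pay the same total price. Under an upper bound, leaving one place empty may have a small optimality gap, yet it requires every interested point to decline that place. We show that no choice of noise on the coefficients overcomes this.

We need a gadget that will also be used in Section 5. A *latch* with parameters $k>F>0$ has a hub $z$ and $k$ leaves $y$, with

$$W(z,z)=k,\qquad W(z,y)=1,\qquad W(y,y)=2.$$

This block is positive definite, since $k-k/2>0$. The hub has bias $-F$, and each leaf has bias $5$. Call the latch *closed* if the hub is in phase $-$ or all the leaves are, and *open* otherwise. Three properties follow directly.

- **(L1)** Every leaf has field at most $8$.
- **(L2)** If the latch is closed, the hub has field at most $-F$.
- **(L3)** The latch contributes $F$ to the energy when all its points are in phase $+$, and more in every other state. When closed, it contributes at least $k$.

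**Theorem 3.5.** *There are two two-phase instances on 29 points, with the same labels and volume bounds, having the following property. Run both from the same feasible partition with the same arbitrary sequence of perturbations, breaking ties in any way. Then the two runs are never at minimizers at the same time. In particular, no noise law anneals both instances.*

*Proof.* There are two labelled points, 14 *active* points and 13 *fillers*. The only volume constraint is that at most 14 unlabelled points lie in phase $+$. This has two consequences for (2).

- An unlabelled point of negative value is never put in phase $+$.
- If an active point has positive value, then some active point is put in phase $+$, because the fillers cannot exhaust the capacity.

In the first instance, $W(x,y)=10$ for all active $x,y$, including $x=y$, and each active point has bias $129$. Each filler has diagonal weight $1$ and bias $2000$.

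With $j$ active points in phase $+$, every active field equals $20j-11$. By (6), the active points contribute $11j-10j^2$ to the energy, up to a constant. For $j\ge2$ some filler must lie in phase $-$, at a cost of $2000>10j^2$. So the minimizer has $j=0$.

In the second instance, the active points form a latch with $k=13$ and $F=12$. Each filler has diagonal weight $1$ and bias $-1$. By (L3), the latch is open at the minimizer.

We claim that $j=0$ in the first run and an open latch in the second never occur together. This is true at the common start. Suppose that it first fails after some step. There are two cases.

- The first run had $j\ge1$ before the step. Its active fields were at least $9$, so every active point received a perturbation $\tau\zeta_x\le-9$. By (L1), every leaf in the second run had negative value, and the latch is now closed.
- The latch was closed before the step. Its hub is now in phase $+$, so by (L2) it received a perturbation of at least $12$. The same point had value at least $1$ in the first run, and so now $j\ge1$.

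Both cases are contradictions, which proves the claim.

For any noise law and amplitude, limits of the time averaged laws of the two runs are stationary distributions. Their masses on the respective minimizers sum to at most one. □

The argument allows arbitrary correlations in space and time. To avoid the obstruction, we give the empty places their own noise.

> **Algorithm 1: Auction step with perturbed vacancies**
>
> **Input:** partition $\sigma$, bounds $B,U$, amplitude $\tau$.
>
> 1. Add a phase $0$, forbidden to the original points.
> 2. For each $i\ge1$, add $U_i-B_i$ *vacancies*. They have zero coefficients and may join only phase $i$ or phase $0$.
> 3. Require phase $i$ to have volume $U_i$, and phase $0$ to have volume $n-\sum_iB_i$.
> 4. Perturb all coefficients as in (2), and solve the assignment problem.
>
> **Return** the partition of the original points.

**Proposition 3.6.** *If $\xi$ is atomless and satisfies (3), Algorithm 1 anneals every instance.*

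*Proof.* A partition of the original points extends to a feasible enlarged partition exactly when $0\le U_i-|\Sigma_i|\le U_i-B_i$ for all $i$. These are the original bounds. The enlarged problem has exact volumes, and $S$, $M$ and $E$ depend only on the original points. Proposition 3.3 and Lemma 3.4 apply. □

## 4 An Example on a Periodic Grid

The examples so far use labels and uneven weights. Gaussian noise can fail without either.

**Proposition 4.1.** *Let $W$ be the periodic heat kernel at time $\delta t$, restricted to four equally spaced points of a circle. Take four phases of one point each, no labels, and*

$$c_{12}=1,\quad c_{13}=1.1,\quad c_{14}=c_{23}=1.2,\quad c_{24}=1.405,\quad c_{34}=1.5 .$$

*For every sufficiently small $\delta t$, the stationary distribution of the Gaussian scheme concentrates on non-minimal partitions as $\tau\to0$.*

*Proof.* The tensions satisfy the triangle inequality. They are CNSD because $c$ differs from $1.25(\mathbf 1\mathbf 1^T-I)$ by a matrix of norm at most $0.75$.

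Normalize $W(x,x)=1$. Let $\kappa_1>\kappa_2$ be the weights between adjacent and opposite points. Both tend to zero with $\delta t$, and $o(1)$ refers to this limit.

Say that a partition has class $j$ if phase $j$ is opposite phase $1$. The classes are the orbits of the symmetries of the grid, so the class is itself a Markov chain. Class $j$ has energy $E_j=\text{const}-(\kappa_1-\kappa_2)q_j$, where $q_j$ is the sum of the tensions of the two opposite pairs:

$$q_2=2.5,\qquad q_3=2.505,\qquad q_4=2.4.$$

Thus class 3 is optimal.

For small $\delta t$, every partition is a fixed point of the unperturbed scheme. Hence $M=-2E$ and $g(\sigma,\rho)=\sum_xc_{\sigma(x)\rho(x)}+o(1)$. If $\rho$ differs from $\sigma$ at $r$ points, then $\rho$ beats $\sigma$ with probability at most $\exp(-I/\tau^2)$, where $I=g^2/(4r)$.

Exchanging phases 1 and 2 has $I=0.5+o(1)$ and connects classes 3 and 4. Exchanging phases 1 and 3 has $I=0.605+o(1)$ and connects classes 2 and 4. Every other move has $I\ge0.72-o(1)$.

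For the first two moves the rate $I$ is attained. Raise the two new coefficients and lower the two old ones by slightly more than $g/4\le0.55+o(1)$. The exchange then beats $\sigma$. All other partitions remain worse, because every tension is at least one. The Gaussian rate of this perturbation is arbitrarily close to $g^2/8$.

Write $I_{jl}$ for the rate from class $j$ to class $l$. In the tree theorem, trees using a direct move between classes 2 and 3 are negligible. Hence

$$\lim_{\tau\to0}\tau^2\log\frac{\pi_j}{\pi_4}=I_{j4}-I_{4j}\qquad(j=2,3).$$

Factoring the difference of squares and using (4) gives

$$I_{24}-I_{42}=(c_{13}+o(1))(E_4-E_2)=(\kappa_1-\kappa_2)(0.110+o(1)),$$

$$I_{34}-I_{43}=(c_{12}+o(1))(E_4-E_3)=(\kappa_1-\kappa_2)(0.105+o(1)).$$

So $\pi_2\to1$. □

## 5 A Lower Bound for Semi-Supervised Learning

In practice one can tune the temperature, change it during the run, and keep the best partition seen. Stationary distributions do not settle what this achieves. The next theorem allows all three.

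**Theorem 5.1.** *For every $K\ge1$ there are a constant $\alpha>0$ and a finite weighted graph, with PSD weights and two labelled points, such that the following holds for large $m$. Consider the two-phase problem on $m$ disjoint copies of the graph, with any volume bounds that admit equal halves. Its minimum cut is positive.*

*(a) Use Gaussian noise, starting from a uniformly random partition into equal halves that respects the labels. Choose each amplitude $\tau\ge0$ as an arbitrary function of the past. With probability at least $1-e^{-\alpha m}$, every partition in the first $e^{\alpha m}$ steps has $E\ge K\min E$.*

*(b) Use Gumbel noise, from any start. For every $\varepsilon>0$ there are an amplitude and a number of steps, both independent of $m$, after which $E\le(1+\varepsilon)\min E$ with probability tending to one. With a suitable amplitude of order $1/\log m$, the scheme is at a minimizer after polynomially many steps, with probability tending to one.*

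### 5.1 The graph

At low amplitude, Gaussian noise closes latches faster than it opens them. At higher amplitude, it scrambles points whose bias is weak. We combine the two effects so that every amplitude creates errors.

Let $j=\lceil900K\rceil$, $k=j^2$ and $F=9j$. The *positive half* of the graph consists of

- one latch with parameters $k,F$;
- $R$ *sticky points*, each with diagonal weight $F+\delta$ and bias $\delta$;
- $L$ isolated points.

The *negative half* is a copy with all biases reversed. Every statement about a positive half applies to a negative half with the phases exchanged.

To choose the parameters, let $G$ be the tail of $\zeta$ for Gaussian noise. For $t=1/\tau$, define

$$p_1=G(8t+\eta)^k,\qquad p_2=G((F+2\delta)t+\eta),\qquad r=G(Ft-\eta).$$

All three are zero when $\tau=0$.

Since $\log G(t)\sim-t^2/4$ and $64k<F^2$, there is a $t_0$ such that $G(8t+1)^k\ge G(Ft-1)$ for $t\ge t_0$. By uniform continuity, we can choose $\delta,\eta\in(0,1)$ so small that $p_2\ge r/2$ on $[0,t_0]$ and $G(-\eta)\le0.6$. Then at every amplitude,

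$$\max(p_1,p_2)\ge r/2,\qquad r\le0.6.\tag{12}$$

Take $R\ge k/\delta$.

The isolated points control the price. Call a step *calm* if the isolated points with $\zeta_x<\eta$ make up more than half of all unlabelled points, and the same is true of those with $\zeta_x>-\eta$. Choose $L$ so large that both expected fractions exceed one half, for both noise laws. By Hoeffding's inequality [8], each step is calm with probability at least $1-2e^{-\alpha_0m}$, for some $\alpha_0>0$.

**Lemma 5.2.** *In a calm step, every unlabelled point of value greater than $\eta\tau$ goes to phase $+$. Every unlabelled point of value less than $-\eta\tau$ goes to phase $-$.*

*Proof.* Suppose a point of value greater than $\eta\tau$ is put in phase $-$. If phase $+$ holds fewer than half of the unlabelled points, moving the point there is feasible and improves the assignment. Otherwise phase $+$ contains an isolated point of value at most $\eta\tau$, and an exchange improves it. The second claim is symmetric. □

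There are $\ell=2m$ latches. Putting each half in the phase of its sign is feasible, so (L3) gives $\min E=F\ell$.

Call a closed latch, or a sticky point opposed to its bias, a *defect*. Give latches weight $1$ and sticky points weight $1/R$. Let $Y$ be the total weight of the defects. By (L3) and the choice of $R$,

$$E\ge kY.\tag{13}$$

### 5.2 Gaussian noise

*Proof of Theorem 5.1(a).* Condition on the past, which fixes the next amplitude. In a calm step, Lemma 5.2, (L1) and (L2) give the following in a positive half.

- An open latch closes if $\zeta_y<-8t-\eta$ at every leaf. This event has probability $p_1$.
- A sticky point in phase $+$ becomes a defect if $\zeta_x<-(F+2\delta)t-\eta$. This event has probability $p_2$.
- A defect survives if $\zeta<Ft-\eta$ at its hub or sticky point. This event has probability $1-r$.

These events involve disjoint sets of noise variables. Let $\widetilde Y$ be the total weight of the latches and sticky points whose event occurs. After a calm step, the new value of $Y$ is at least $\widetilde Y$.

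We use $e^w-1\le2w$ and $1-e^{-w}\ge w/2$ for $w\in[0,1]$. If $Y\le\ell/10$, the open latches and the correct sticky points each have total weight at least $0.9\ell$. By (12),

$$\mathbb E e^{-\widetilde Y}\le\exp\big(-Y+2rY-0.45\,\ell\max(p_1,p_2)\big)\le e^{-Y}.$$

If $Y>\ell/10$, counting only the surviving defects gives

$$\mathbb Ee^{-\widetilde Y}\le e^{-(1-r)Y/2}\le e^{-\ell/50}.$$

Let $Z_s=e^{-Y_s}$ if the first $s$ steps are calm, and $Z_s=0$ otherwise. The two estimates imply

$$\mathbb EZ_{s+1}\le\mathbb EZ_s+e^{-\ell/50}.$$

At the start, the number of sticky defects in the positive halves is hypergeometric with mean $mR/2$. By [8], $Y_0\ge\ell/50$ except with probability exponentially small in $m$. Given such a start, Markov's inequality yields

$$\mathbb P\big(Y_s\le\ell/100\text{ and the first }s\text{ steps are calm}\big)\le(s+1)e^{-\ell/100}.$$

Sum over $s\le e^{\alpha m}$, and add the probabilities of a bad start and of a step that is not calm. For small $\alpha$ and large $m$, the total is at most $e^{-\alpha m}$. Outside this event, (13) gives

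$$E\ge\frac{k\ell}{100}=\frac j{900}\,F\ell\ge K\min E$$

at every step. □

### 5.3 Gumbel noise

*Proof of Theorem 5.1(b).* Now $\zeta$ is standard logistic. On the latch and sticky points of each positive half, define a comparison chain with the same start and noise as the scheme. It puts $x$ in phase $+$ exactly when its own field satisfies $h(x)+\tau\zeta_x>\eta\tau$. Use the mirror rule on the negative halves.

The comparison chains are independent. Suppose all steps are calm. Since $W$ is nonnegative, Lemma 5.2 and induction show that a point having the sign of its half in the comparison chain also has that sign in the scheme.

The transition probabilities of a comparison chain are products of logistic probabilities. They equal $\exp(-(g+o(1))/\tau)$, where $g$ is the gap for one half without volume constraints. So there are constants $C_1,C_2>0$, independent of $m$, such that for small $\tau$:

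- by Lemma 3.4, the stationary mass outside the unique minimizer is at most $e^{-C_1/\tau}$;
- every transition has probability at least $e^{-C_2/\tau}$.

Couple the chain with a stationary copy. After $s$ steps, it is away from its minimizer with probability at most

$$e^{-C_1/\tau}+\exp\big(-se^{-C_2/\tau}\big).\tag{14}$$

Each half contributes a bounded amount to the energy. Fixing $\tau$ and $s$ so that (14) is small enough, the law of large numbers proves the first claim.

For the second, take $\tau=C_1/(2\log m)$ and $s=\lceil m^{1+2C_2/C_1}\rceil$. Then (14) is at most $m^{-2}+e^{-m}$, and a union bound over the $2m$ halves applies. In both cases, all $s$ steps are calm with probability tending to one. □

## 6 Conclusion

Perturbing the coefficients of an auction gives an annealing guarantee on all instances with exact volumes precisely when the noise satisfies (3). Replacing Gaussian samples by Gumbel samples achieves this without changing the auction. Under volume bounds no such replacement suffices, but perturbed vacancies restore the guarantee. For Gaussian noise, tuning the schedule cannot secure any constant approximation ratio in subexponential time.

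The negative results are worst case statements and do not contradict the experiments in [9]. The general positive results concern stationary distributions and give no polynomial running time. We leave open whether Gaussian noise selects non-minimal partitions on a fine grid with equal surface tensions.
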